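# Connectedness structure of the solution sets of polynomial vector variational inequalities on polyhedra: an elementary proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huong, Yao and Yen proved that the Pareto and weak Pareto solution sets of a vector variational inequality with polynomial operators and a polyhedral convex constraint set are semi-algebraic, and hence have finitely many connected components, each of them semi-algebraic. Their proof and the shorter one of Hieu both rest on the Tarski–Seidenberg theorem. We obtain the semi-algebraicity instead from Cramer's rule, applied to the least-norm solution of a system of linear inequalities. The argument uses no scalarization, duality or projection theorem, and it gives explicit formulas for both sets. We also include a short proof, on classical lines, of the standard fact about components, so that no theorem of real algebraic geometry is assumed.

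**Keywords:** Vector variational inequality; solution set; least-norm solution; semi-algebraic set; connectedness structure

## 1. Introduction

Vector variational inequalities (VVIs) go back to Giannessi [1]. They express first-order optimality conditions in vector optimization, so results on their solution sets often carry over to sets of efficient points (see [2]).

Yen and Yao [3] raised several questions on the number of connected components of the solution sets of monotone affine VVIs. Huong et al. [4] showed that this number is finite for bicriteria affine problems satisfying a regularity condition. Huong, Yao and Yen [5, Theorem 3.1] then treated any number of polynomial operators on a polyhedral convex set. They proved that both solution sets are semi-algebraic, and therefore have finitely many components, all semi-algebraic. Their proof combines the scalarization theorems of [2,6], a partition of the constraint set into pseudo-faces, the Farkas lemma, the polyhedrality of finitely generated cones, and the Tarski–Seidenberg theorem. Polynomial constraints were handled in [7] under a constraint qualification.

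The simplest earlier proof known to us is that of Hieu [8, Theorem 3.1], who developed a remark of Kim, Pham and Tuyen [9, Remark 3.2]. It writes the solution sets as first-order formulas and invokes the Tarski–Seidenberg theorem to remove the quantifiers. This works for every semi-algebraic constraint set, and the same device appears in the recent paper [10]. The proof is short because all the work is delegated to quantifier elimination over the reals.

The purpose of this note is to prove [5, Theorem 3.1] in full without that theorem. Two observations suffice for the semi-algebraicity:

(a) a feasible point $x$ fails to be a solution exactly when a certain system of linear inequalities, with coefficients polynomial in $x$, is consistent;

(b) the least-norm solution of a consistent system belongs to a finite list of vectors given by Cramer's rule.

Each takes a few lines to verify, with no induction. Testing the vectors of the list then describes the solution sets by explicit polynomial inequalities.

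Observation (b) is a form of the classical principle that a consistent linear system has a solution determined by linearly independent active constraints (see Chernikov [11]). The idea of replacing a linearly occurring variable by finitely many test points is also known, notably from Weispfenning [12]. Our contribution is to show that, through (a), this linear algebra replaces all the tools used for semi-algebraicity in [5] and, in the polyhedral case, in [8].

To pass from semi-algebraicity to components, both [5] and [8] quote the textbook result [13, Theorem 2.4.5]. We prove this result too, so that no elimination theorem is hidden in a citation, but we claim no novelty for that step. A reader who accepts it, as those papers do, needs only Lemma 2.2 and the proof of Theorem 3.1.

Section 2 contains the definitions and auxiliary results. The main theorem is proved in Section 3. Section 4 recovers two of its applications to vector optimization.

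## 2. Preliminaries

We write $\langle\cdot,\cdot\rangle$ for the Euclidean scalar product, $M^T$ for the transpose of a matrix $M$, and $\operatorname{adj}M$ for the adjugate of a square matrix. Inequalities between vectors are understood componentwise.

### 2.1. Vector variational inequalities

Consider a nonempty closed convex set $K\subset\mathbb R^n$ and maps $F_1,\dots,F_m:K\to\mathbb R^n$. Put
$$F(x)(u)=\big(\langle F_1(x),u\rangle,\dots,\langle F_m(x),u\rangle\big)^T.$$
The *Pareto solution set* and the *weak Pareto solution set* of the associated problem (VVI) are
$$\begin{aligned}
\mathrm{Sol}(\mathrm{VVI})&=\{x\in K:\ -F(x)(y-x)\notin\mathbb R^m_+\setminus\{0\}\ \text{ for all } y\in K\},\\
\mathrm{Sol}^w(\mathrm{VVI})&=\{x\in K:\ -F(x)(y-x)\notin\operatorname{int}\mathbb R^m_+\ \text{ for all } y\in K\}.
\end{aligned}$$

### 2.2. Semi-algebraic sets and linear systems

**Definition 2.1:** (See [13, Definition 2.1.4]) A subset of $\mathbb R^n$ is *semi-algebraic* if it is a finite union of sets, each given by finitely many conditions $P(x)=0$ or $P(x)<0$ with $P\in\mathbb R[x_1,\dots,x_n]$.

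Equivalently, membership in the set depends only on the signs ($-$, $0$ or $+$) of finitely many polynomials. Finite unions, finite intersections and differences of semi-algebraic sets are therefore semi-algebraic.

Let $B$ be an $r\times s$ matrix and $c$ a vector with $r$ entries. For $J\subset\{1,\dots,r\}$, let $B_J$ and $c_J$ consist of the rows indexed by $J$, and put
$$\delta_J=\det(B_JB_J^T),\qquad w_J=B_J^T\operatorname{adj}(B_JB_J^T)\,c_J,$$
with $\delta_\emptyset=1$ and $w_\emptyset=0$. These expressions are polynomial in the entries of $B$ and $c$.

**Lemma 2.2:** *The system $Bz\le c$ has a solution $z\in\mathbb R^s$ if and only if*
$$\delta_J>0\quad\text{and}\quad Bw_J\le\delta_Jc\qquad\text{for some } J \text{ with } |J|\le s. \tag{2.1}$$
*In particular, if the entries of $B$ and $c$ are polynomials in $x$, then the set of those $x$ for which the system has a solution is semi-algebraic.*

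**Proof:** If (2.1) holds, then $w_J/\delta_J$ is a solution.

Conversely, suppose that the solution set is nonempty. Being closed, it has a point $z$ of least norm. Among the rows of $B$ whose constraints hold with equality at $z$, choose a maximal linearly independent family, indexed by $J$. Then $|J|\le s$, $\delta_J>0$ and $B_Jz=c_J$. If $B_Jv=0$, then every active row annihilates $v$. So $z+\varepsilon v$ is a solution for all small $|\varepsilon|$, and minimality gives $\langle z,v\rangle=0$. Thus $z\in(\ker B_J)^\perp$, that is, $z=B_J^T\lambda$ for some $\lambda$ (and $z=0$ if $J=\emptyset$). Now $B_JB_J^T\lambda=c_J$, so Cramer's rule gives $z=w_J/\delta_J$, and (2.1) follows. □

### 2.3. Connected components of semi-algebraic sets

The next result is the textbook fact quoted in [5] and [8]. It plays no part in showing that the solution sets are semi-algebraic. Our proof is the monic case of Łojasiewicz's decomposition argument (see [14, Chapter 2]), whose general form also yields the Tarski–Seidenberg theorem.

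We use the *continuity of roots*: if a monic polynomial has no root on the boundary of a disc in $\mathbb C$, then all sufficiently close monic polynomials of the same degree have the same number of roots in that disc, counted with multiplicity.

**Theorem 2.3:** (See [13, Theorem 2.4.5]) *A semi-algebraic set $S\subset\mathbb R^n$ has only finitely many connected components, and they are semi-algebraic.*

**Proof:** It suffices to write $S$ as a finite union of connected semi-algebraic sets, because each component is then the union of those that it meets. We use induction on $n$, the case $n=0$ being trivial.

Take a nonempty finite family $\mathcal P$ of nonconstant polynomials whose signs determine membership in $S$. Choose linear coordinates $(a,t)\in\mathbb R^{n-1}\times\mathbb R$ with the $t$-axis along a vector at which none of their top-degree homogeneous parts vanishes. After division by constants, all $P\in\mathcal P$ are monic in $t$. Add to $\mathcal P$ all their nonconstant successive $t$-derivatives, also made monic. Let $Q$ be the product of the members of $\mathcal P$, and write $P_a=P(a,\cdot)$, $Q_a=Q(a,\cdot)$.

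*Step 1.* The poles of $Q_a'/Q_a$ are simple and are exactly the complex roots of $Q_a$. So $Q_a$ has at most $k$ distinct complex roots if and only if
$$gQ_a'=hQ_a$$
for some $g,h\in\mathbb R[t]$ with $g$ monic of degree $k$ and $\deg h<k$. This is a linear system in the coefficients of $g$ and $h$, with data polynomial in $a$. By Lemma 2.2, with each equation written as two inequalities, the set of such $a$ is semi-algebraic. Taking differences and using the induction hypothesis, we cover $\mathbb R^{n-1}$ by finitely many nonempty connected semi-algebraic sets $D$, on each of which the number of distinct complex roots of $Q_a$ is constant.

*Step 2.* Fix $D$ and $a_0\in D$. Centre disjoint closed discs of equal, arbitrarily small radius at the distinct roots of $Q_{a_0}$. For $a\in D$ near $a_0$, every $P_a$ has as many roots in each disc as $P_{a_0}$, counted with multiplicity. Hence each disc contains a root of $Q_a$, and only one distinct root by the choice of $D$. The multiplicity of this root in $P_a$ (possibly zero) equals that of the centre in $P_{a_0}$. Since conjugation permutes both the discs and the roots, the root is real exactly when the centre is.

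As $D$ is connected, the real roots of $Q_a$ therefore form continuous functions $\rho_1<\dots<\rho_\ell$ on $D$, where $\ell\ge0$, and each has constant multiplicity in each $P_a$. Their $\ell$ graphs and the $\ell+1$ bands below, between and above them partition $D\times\mathbb R$. Each piece is connected, being homeomorphic to $D$ or to $D\times\mathbb R$. On a given piece, each $P\in\mathcal P$ vanishes everywhere or nowhere, so its sign is constant.

*Step 3.* Prescribe a sign for every $P\in\mathcal P$, and let $E$ be the set of points of $D\times\mathbb R$ with these signs. Then $E$ is semi-algebraic and is a union of pieces from Step 2.

The fibre of $E$ over $a_0$ is an interval, possibly a point or empty (Thom's lemma). Indeed, impose the sign conditions in order of increasing degree in $t$. On the interval obtained so far, the next polynomial has a derivative of constant sign. It is thus monotone there, and its sign condition cuts out a subinterval.

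Every piece contained in $E$ meets this connected fibre, so $E$ is connected. Finally, $S$ is a union of finitely many such sets $E$. □

## 3. Connectedness structure of the solution sets

As in [5], we assume that

(a1) every component of $F_1,\dots,F_m$ belongs to $\mathbb R[x_1,\dots,x_n]$;

(a2) $K=\{x\in\mathbb R^n: Ax\le b\}$ for some $A\in\mathbb R^{p\times n}$ and $b\in\mathbb R^p$.

**Theorem 3.1:** ([5, Theorem 3.1]) *Under* (a1) *and* (a2), *each of the sets*

(i) $\mathrm{Sol}^w(\mathrm{VVI})$,

(ii) $\mathrm{Sol}(\mathrm{VVI})$

*is semi-algebraic and has finitely many connected components, all of them semi-algebraic.*

**Proof:** Fix $x\in K$ and consider the inequality
$$Au\le t(b-Ax) \tag{3.1}$$
in $(u,t)\in\mathbb R^n\times\mathbb R$. For $t>0$, it says that $x+u/t\in K$. Since $b-Ax\ge0$, it remains true when $t$ is increased. Hence a vector $u$ satisfies (3.1) for some $t\in\mathbb R$ if and only if it is a positive multiple of $y-x$ for some $y\in K$.

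(i) We have $x\notin\mathrm{Sol}^w(\mathrm{VVI})$ exactly when some $y\in K$ makes all the numbers $\langle F_i(x),y-x\rangle$ negative. After scaling $y-x$, this means that the system
$$Au\le t(b-Ax),\qquad \langle F_i(x),u\rangle\le-1\quad(i=1,\dots,m) \tag{3.2}$$
has a solution $(u,t)$.

(ii) We have $x\notin\mathrm{Sol}(\mathrm{VVI})$ exactly when some $y\in K$ makes these numbers nonpositive with a negative sum. After scaling, this means that the system
$$Au\le t(b-Ax),\qquad \langle F_i(x),u\rangle\le0\quad(i=1,\dots,m),\qquad \sum_{i=1}^m\langle F_i(x),u\rangle\le-1 \tag{3.3}$$
has a solution $(u,t)$.

Both systems have the form $B(x)z\le c$, where $z=(u,t)$, the entries of $B(x)$ are polynomials in $x$, and $c$ is constant. By Lemma 2.2, the corresponding solution set of the VVI equals
$$K\setminus\bigcup_{|J|\le n+1}\big\{x\in\mathbb R^n:\ \delta_J(x)>0,\ \ B(x)w_J(x)\le\delta_J(x)\,c\big\}, \tag{3.4}$$
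which is semi-algebraic. Theorem 2.3 gives the assertion on components. □

**Remark 3.2:** Formula (3.4) involves no weights, multipliers or other auxiliary variables. If the components of the $F_i$ have degree at most $d$, where $d\ge1$, then $\delta_J$ and the entries of $Bw_J$ have degree at most $2d|J|$. So both solution sets are described by polynomials of degree at most $2d(n+1)$, whatever the numbers $m$ and $p$.

**Remark 3.3:** The proof depends on (a2), which makes (3.1) linear in $(u,t)$. It does not recover the extension in [8] to arbitrary semi-algebraic constraint sets.

**Remark 3.4:** Any proof of Theorem 3.1 must establish or quote a general fact like Theorem 2.3. Indeed, take $K=\mathbb R^n$, $m=1$ and $F_1=(P,0,\dots,0)$ for a polynomial $P$. Both solution sets are then the zero set of $P$, which can be any real algebraic set.

## 4. Applications to vector optimization problems

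Let $K$ satisfy (a2), and consider the problem
$$(\mathrm{VP})\qquad\text{Minimize } f(x)=(f_1(x),\dots,f_m(x))\quad\text{subject to } x\in K.$$
Its Pareto solution set $\mathrm{Sol}(\mathrm{VP})$ consists of the points $x\in K$ for which no $y\in K$ gives $f(x)-f(y)\in\mathbb R^m_+\setminus\{0\}$. The weak Pareto solution set $\mathrm{Sol}^w(\mathrm{VP})$ is defined in the same way with $\operatorname{int}\mathbb R^m_+$. The following two applications from [5] can also be derived without scalarization.

### 4.1. Linear fractional criteria

**Corollary 4.1:** ([5, Theorem 4.5]) *Let $K$ satisfy* (a2), *and let $f_i=g_i/h_i$, where $g_i,h_i$ are affine and $h_i>0$ on $K$. Then $\mathrm{Sol}(\mathrm{VP})$ and $\mathrm{Sol}^w(\mathrm{VP})$ are semi-algebraic and have finitely many connected components, all of them semi-algebraic.*

**Proof:** Put $F_i=h_i\nabla g_i-g_i\nabla h_i$. For $x,y\in K$ we have
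$$f_i(y)-f_i(x)=\frac{\langle F_i(x),y-x\rangle}{h_i(x)h_i(y)}.$$
The denominator is positive, so (VP) and (VVI) have the same Pareto solutions and the same weak Pareto solutions. Theorem 3.1 applies. □

### 4.2. Convex polynomial criteria

**Corollary 4.2:** ([5, Theorem 4.6(ii)]) *Let $K$ satisfy* (a2), *and let the $f_i$ be convex polynomials. Then $\mathrm{Sol}^w(\mathrm{VP})$ is semi-algebraic and has finitely many connected components, all of them semi-algebraic.*

**Proof:** Put $F_i=\nabla f_i$ and let $x,y\in K$. If $f_i(y)<f_i(x)$ for all $i$, then convexity gives $\langle F_i(x),y-x\rangle<0$ for all $i$. Conversely, if these scalar products are all negative, then a short step from $x$ towards $y$ stays in $K$ and decreases every $f_i$. Thus $\mathrm{Sol}^w(\mathrm{VP})=\mathrm{Sol}^w(\mathrm{VVI})$, and Theorem 3.1 applies. □

By other methods, Hieu [10, Theorem 1] has recently shown that the set in Corollary 4.2 is connected.
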